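# The Sample Complexity of Auditing Fairness under Bounded Confounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Audits of need-based allocation must allow for confounders that were never recorded. Byun et al. (2024) bound the treatment rate among the needy under confounding of strength $\gamma$, and estimate their bounds at the root-$n$ rate when risk can be learned faster than $n^{-1/4}$. With $k$ covariate strata, that condition asks for $n\gg k^2$ records. We determine how far it can be relaxed when treatment is scarce. For every known covariate distribution and allocation policy, we find the minimax error up to logarithmic factors. For balanced strata, root-$n$ inference has a sharp threshold at $n=\kappa^*(\gamma)\,k\log k$, with $\kappa^*$ explicit. For the least favorable strata, the threshold is $k^2\exp(-4\sqrt{\log\rho\,\log k})$ up to logarithmic factors, where $\rho=(\sqrt\gamma+1)/(\sqrt\gamma-1)$. With fewer records than strata, the tightest valid audit improves in steps at $n=k^{1/2},k^{2/3},\dots$, and each step is given exactly by a Gauss-type quadrature. An explicit population shows that certifying inequity can require any of these sample sizes.

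## 1 INTRODUCTION

A scarce treatment should reach those who would suffer without it at the same rate in every group. This *treatment rate among the needy* is counterfactual, and unobserved confounding leaves it only partially identified. Byun et al. (2024) bound it using outcomes recorded before the treatment became available. Their audit of Paxlovid allocation rests on a sensitivity analysis: among people with equal covariates, need changes the probability of treatment by a factor of at most $\gamma$.

A small $\gamma$ is most credible after conditioning on many covariates, which leaves few records in each stratum. The guarantee of Byun et al. (their Theorem 2) requires a risk model with error $o_P(n^{-1/4})$. With $k$ unrestricted strata the worst-case error is of order $\sqrt{k/n}$, so the requirement becomes $n\gg k^2$. We ask how much of it is necessary.

We first give matching finite-sample bounds for every covariate distribution and scarce allocation policy (Theorem 1). For balanced strata, $k^2$ can be lowered to $\kappa^*(\gamma)k\log k$, and the constant cannot be reduced (Theorem 2). At that sample size, risk itself can be learned only to accuracy $1/\sqrt{\log n}$. For arbitrary strata, the exponent 2 cannot be lowered, and we identify the subpolynomial factor that can be gained (Theorem 3).

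Finally, we find the tightest bound that any valid audit can report on a given population when most strata are empty (Theorem 4). This yields an example in which the sample complexity of certifying inequity is an explicit step function of $\gamma$ (Corollary 1).

## 2 RELATED WORK

**Fairness and Covariate-Assisted Bounds.** The estimand is the opportunity rate of Mishler et al. (2021). The estimators of Byun et al. extend those of Levis et al. (2023), and both rely on accurate nuisance models. For average treatment effects with $k$ strata, Zeng et al. (2024) place the minimax error between $n^{-1/2}+k/(n\log n)$ and $n^{-1/2}+k/n$. In panel models, Davezies et al. (2021) and Beyhum et al. (2026) obtain identified sets or biases that shrink exponentially in the number of observations per unit. Those results already suggest that logarithmically many records per stratum can suffice. To our knowledge, the sharp threshold and the matching bounds below are new.

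**Polynomial Methods and Binomial Mixtures.** Our proofs follow the polynomial method of Lepski et al. (1999) and Cai and Low (2011). The closest recent work concerns binomial mixtures. Lee and Kennedy (2026) obtain rates for smooth mixing densities, using an effective sample size for each degree. Zhang and Amini (2026) and Lin et al. (2026) obtain rates for threshold and piecewise polynomial functionals. For such targets it is enough to know the usable polynomial degree up to a constant factor. Our error is exponential in that degree, so we need its exact value, including the contribution of strata that happen to be oversampled.

Lemma 2 sharpens the exponent in Lemma 4.4 of Vinayak et al. (2019). The sharper exponent also governs the singular values used by Zhang and Amini, and a similar Cauchy estimate appears in arXiv:2612.08876. A norm of the type (3) was used for distribution testing by Blais et al. (2019).

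**Moments and Collisions.** The exponents $1-1/m$ are familiar from collision arguments (Raskhodnikova et al., 2009), and Kong and Valiant (2018) find similar exponents in regression. The extremal property of quadrature rules is classical (Karlin and Studden, 1966). Optimizing over a confidence set of mixing laws follows Ignatiadis and Wager (2022). Theorem 4 combines these ideas.

## 3 PRELIMINARIES

**Notation.** We work within one subgroup. The covariate $X\in\{1,\dots,k\}$ has the same law $p$ before ($D=0$) and after ($D=1$) the treatment $T$ becomes available. The risk $\mu_x=P(Y(0)=1\mid X=x)$ is the same in both periods, and $Y=Y(0)$ when $D=0$. These conditions imply Assumptions 2–4 of Byun et al. We write

$$\pi_x=P(T=1\mid X=x,D=1),\qquad w_x=p_x\pi_x,\qquad \bar\pi=\sum_xw_x,\qquad \bar\mu=\sum_xp_x\mu_x.$$

The target is $\theta=P(T=1\mid Y(0)=1,D=1)$. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $\gamma$.

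**Definition 1** (Sensitivity Model of Byun et al.). For every $x$,

$$\frac1\gamma\le\frac{P(T=1\mid Y(0)=0,D=1,X=x)}{P(T=1\mid Y(0)=1,D=1,X=x)}\le\gamma.$$

**Assumption 1** (Scarce Treatment). The parameter $\gamma\in(1,\infty)$ is fixed, and $\gamma\pi_x\le1$ for all $x$.

We maintain this assumption throughout. The Paxlovid study uses $\gamma\le1.5$, where it permits treatment rates up to $2/3$ in every stratum. The reported group averages are below $0.16$.

Under Assumption 1, the bounds of Byun et al. (their Theorem 3, in the form of their Appendix A.5) are

$$\psi^l=\frac1{\bar\mu}\sum_xw_xh_{1/\gamma}(\mu_x),\qquad \psi^u=\frac1{\bar\mu}\sum_xw_xh_\gamma(\mu_x),\qquad h_\gamma(\mu)=\frac{\gamma\mu}{1+(\gamma-1)\mu}.$$

Every value in $[\psi^l,\psi^u]$ is a possible value of $\theta$. To see this, let $g$ range over $[1/\gamma,\gamma]$. Treat the needy with probability $g\pi_x/(1+(g-1)\mu_x)$ and the others with probability $\pi_x/(1+(g-1)\mu_x)$. Both are at most $\gamma\pi_x\le1$.

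The identity $h_{1/\gamma}(\mu)=1-h_\gamma(1-\mu)$ transfers our arguments from one bound to the other. We therefore focus on $\psi^u$, and write $h=h_\gamma$ and $\Phi=\bar\mu\psi^u$.

**Data Available to the Auditor.** The auditor sees a Poisson($n$) number of pre-availability records $(X,Y)$. Independently across strata, stratum $x$ contains $N_x\sim\mathrm{Poi}(\lambda_x)$ records and $A_x\sim\mathrm{Bin}(N_x,\mu_x)$ adverse outcomes, where $\lambda_x=np_x$.

Except in Proposition 1, the auditor also knows the *design* $(p,\pi)$, as with a complete allocation log. Our lower bounds therefore hold for post-availability samples of any size.

**Definition 2** (Minimax Error).

$$R=\inf_{\hat\psi}\ \sup_{\mu\in[0,1]^k,\ \bar\mu>0}\ \bar\mu\,E|\hat\psi-\psi^u|.$$

The weight $\bar\mu$ prevents populations with almost no needy members from dominating the supremum.

## 4 ANALYSIS OF SAMPLE COMPLEXITY

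### 4.1 Minimax Error under an Arbitrary Design

A stratum with $j$ records gives unbiased estimates of all polynomials of degree $j$ in its risk, even when the risk is poorly estimated. This suggests expanding $h$ in polynomials. Write $\mu=(1+\cos u)/2$, and let $\mathcal T_j(\mu)=\cos ju$ be the shifted Chebyshev polynomials. The Fourier series of the Poisson kernel gives

$$\frac1{1+(\gamma-1)\mu}=\frac1{\sqrt\gamma}\Big(1+2\sum_{j\ge1}(-\rho)^{-j}\mathcal T_j(\mu)\Big),\qquad \rho=\frac{\sqrt\gamma+1}{\sqrt\gamma-1}.\tag{1}$$

Since $h(\mu)=\frac\gamma{\gamma-1}\big(1-\frac1{1+(\gamma-1)\mu}\big)$, we have $h=\sum_{j\ge0}a_j\mathcal T_j$ with $|a_j|=\frac{2\sqrt\gamma}{\gamma-1}\rho^{-j}$ for $j\ge1$. The statistical cost of the $j$th term is

$$\Lambda_\lambda(j)=\max_{s\ge0}\{2js-\lambda\sinh^2s\}.\tag{2}$$

**Lemma 1** (Cost of One Degree). *Let $N\sim\mathrm{Poi}(\lambda)$, $A\mid N\sim\mathrm{Bin}(N,\mu)$, and let $j\ge1$ be an integer.*

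*(a) Some statistic $\hat{\mathcal T}_j(N,A)$ satisfies, for all $\mu\in[0,1]$,*

$$E\hat{\mathcal T}_j=\mathcal T_j(\mu),\qquad E\hat{\mathcal T}_j^2\le e^2(\lambda+j+1)^{5/2}e^{\Lambda_\lambda(j)}.$$

*(b) For each $t\in[0,1]$, there are priors $\nu_\pm$ on $\mu$, inducing laws $P_\pm$ for $(N,A)$, such that*

$$\int h\,d(\nu_+-\nu_-)=ta_j/2,\qquad \chi^2(P_+\|P_-)\le2t^2e^{-\Lambda_\lambda(j)}.$$

The two parts have the same exponent, which is why the results below are sharp. To combine strata, let $L=\log^2n$ and let $S=\{x:\lambda_x\le L\}$ be the set of sparse strata. Define

$$r_j=\max\Big\{\sum_{x\in S}w_xt_x:\ 0\le t_x\le1,\ \sum_{x\in S}t_x^2e^{-\Lambda_{\lambda_x}(j)}\le1\Big\},\qquad \Xi=\sup_{j\ge1}\rho^{-j}r_j.\tag{3}$$

Informally, $r_j$ is the treated mass on which a perturbation of degree $j$ can go undetected.

**Theorem 1** (Minimax Error for Every Design). *For all $n\ge3$, $k$, $p$ and $\pi$,*

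$$\max\Big\{c\,\Xi-\|w_S\|_2-\frac2{\sqrt n},\ \frac{c\,\bar\pi}{\sqrt n}\Big\}\le R\le C(\log n)^{9/2}\,\Xi+\frac C{\sqrt n}.$$

Here $\|w_S\|_2^2=\sum_{x\in S}w_x^2\le L/n$. Hence, when $\bar\pi$ is bounded below, $R$ equals $\Xi+n^{-1/2}$ up to powers of $\log n$. Appendices A.1–A.3 contain the proofs.

### 4.2 A Sharp Threshold for Balanced Strata

For uniform $p$, put $\lambda=n/k$ and

$$J=\min_{s>0}\frac{\log k+\lambda\sinh^2s}{2s},\qquad \kappa^*(\gamma)=\max_{s>0}\frac{s/\log\rho-1}{\sinh^2s}.$$

Then $\Lambda_\lambda(J)=\log k$, so $J$ is the highest degree that $k$ strata can support.

**Theorem 2** (Sharp Root-$n$ Threshold). *Let $p$ be uniform, let $\bar\pi$ be bounded below, and let $k\to\infty$. Constants may depend on the lower bound for $\bar\pi$.*

*(a) For all $n\ge3$,*

$$\frac c{\log n}\le\frac R{n^{-1/2}+\rho^{-J}}\le C(\log n)^{11/2}.$$

*(b) If $n\sim\kappa k\log k$ with $0<\kappa<\kappa^*(\gamma)$, then $R\ge n^{-1/2+\delta}$ eventually, for some $\delta>0$.*

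*(c) If $n\sim\kappa k\log k$ with $\kappa>\kappa^*(\gamma)$, some estimator satisfies*

$$\hat\psi-\psi^u=\frac1{n\bar\mu}\sum_i\Big\{\pi_{X_i}h'(\mu_{X_i})(Y_i-\mu_{X_i})-\psi^u(Y_i-\bar\mu)\Big\}+o_P(n^{-1/2}),\tag{4}$$

*uniformly over risks with $\bar\mu$ bounded below.*

The summands in (4) are bounded and centered. The estimator is therefore root-$n$ consistent, and it is asymptotically normal whenever their variance stays away from zero.

Knowledge of the design affects only the constant, provided no stratum is rare. Define

$$I(\tau)=\sup_{s\ge0}\{\tau s-\log\cosh s\},\qquad \tau_\gamma=\sup\{\tau\in(0,1):I(\tau)<\tau\log\rho\},\qquad \kappa^\circ(\gamma)=\frac1{2(1-\rho^{-\tau_\gamma})}.$$

**Proposition 1** (Unknown Design). *Suppose that $(p,\pi)$ is unknown, every nonempty stratum has $p_x\ge1/k$, and $n$ independent post-availability records $(X_i',T_i')$ are observed. Let $k\to\infty$ and $n\ge\kappa k\log k$ for a fixed $\kappa>\kappa^\circ(\gamma)$. Then some estimator satisfies (4) with the additional term $(n\bar\mu)^{-1}\sum_i\{T_i'h(\mu_{X_i'})-\Phi\}$. Moreover,*

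$$\kappa^*(\gamma)\sim\kappa^\circ(\gamma)\sim\gamma/16\qquad(\gamma\to\infty).$$

Theorem 2(b) also applies to this larger model. Its threshold thus lies between $\kappa^*$ and $\kappa^\circ$, which agree to first order for large $\gamma$. For example, $(\kappa^*,\kappa^\circ)$ is about $(0.33,1)$ at $\gamma=9$ and $(5.9,6.6)$ at $\gamma=100$. Both results are proved in Appendix A.4.

### 4.3 The Least Favorable Strata

Crossing many covariates usually produces some very rare strata. These remove almost all of the improvement.

**Theorem 3** (Worst-Case Design). *Let $\varepsilon_k=\exp(-2\sqrt{\log\rho\,\log k})$. For all sufficiently large $k$ and all $n\ge k$,*

$$c\Big(\frac1{\sqrt n}+\frac{k\varepsilon_k}n\Big)\le\sup_{p,\pi}R\le C\Big(\frac1{\sqrt n}+(\log n)^{13/2}\,\frac{k\varepsilon_k}n\Big).$$

Up to logarithmic factors, root-$n$ accuracy for every design is therefore possible exactly when $n\gtrsim k^2\varepsilon_k^2$. In particular, **the requirement $n\gg k^2$ cannot be improved by any power of $k$**, even with unlimited post-availability data. The proof is in Appendix A.5.

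Byun et al. assume that risks are bounded below, but this does not remove the obstruction. For each $\rho'>\rho$, the lower bound of Theorem 3 holds with $\rho'$ in place of $\rho$ when all risks lie in some fixed interval $[\eta,1-\eta]$. Theorem 2(b) likewise holds on such an interval, with $\eta>0$ depending on $\kappa$ and $\gamma$ (Appendix A.6).

### 4.4 Valid Audits with Fewer Records than Strata

An audit can be useful without estimating $\psi^u$ consistently, because a conservative bound may still separate two groups. Call a statistic $B$ a *valid upper bound* if $P(B\ge\theta)\ge1-\alpha$ for every risk vector and every allocation mechanism that has the given design and satisfies Definition 1.

We evaluate such bounds when $p$ is uniform, $\pi_x\equiv\pi$, and the risks are drawn independently from a law $\nu$ with infinite support. Write $\psi^u(\nu)=\pi\int h\,d\nu/\int\mu\,d\nu$, and define $\psi^l(\nu)$ similarly.

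For odd $m$, let $\nu_m^u=\nu_m^l$ be the Gauss quadrature of $\nu$ with $(m+1)/2$ nodes. For even $m$, let $\nu_m^u$ and $\nu_m^l$ be the Gauss–Radau quadratures with $m/2$ free nodes and one further node, at $1$ and at $0$ respectively. These rules exist and are unique. They are probability measures with free nodes in $(0,1)$, and they share the first $m$ moments of $\nu$ (Gautschi, 2004, §1.4).

**Theorem 4** (The Tightest Valid Audit). *Fix $m\ge1$ and let $k\to\infty$.*

*(a) If $n=o(k^{1-1/(m+1)})$, then for every valid $B$ and every $\epsilon>0$,*

$$\liminf P\big(B\ge\psi^u(\nu_m^u)-\epsilon\big)\ge1-\alpha.$$

*(b) If $n/k^{1-1/m}\to\infty$, there is a bound, not depending on $\nu$ and valid for all large $k$, that converges in probability to $\psi^u(\nu_m^u)$.*

*The symmetric statements hold for lower bounds and $\psi^l(\nu_m^l)$.*

Between consecutive thresholds, the best audit thus reports the formula of Byun et al. for a population with only $\lfloor m/2\rfloor+1$ risk levels. That population does not depend on $\gamma$, so it determines the whole optimal sensitivity curve on $1<\gamma\le1/\pi$. The proof is in Appendix B.1.

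## 5 RESULTS FOR AN EXPLICIT POPULATION

Consider two groups, each with $k$ equally likely strata and an independent sample of mean size $n$. In both groups, risks are drawn independently from the arcsine law $\mathrm{Beta}(\frac12,\frac12)$. The groups are treated at constant rates $\pi_1>\pi_2>0$, with $\gamma\pi_1\le1$. An *audit* is a test that declares inequity with probability at most $\alpha$ whenever Definition 1 holds in both groups and $\theta_1=\theta_2$.

By (1), the limiting bounds of the two groups are disjoint exactly when $\pi_1/\pi_2>\sqrt\gamma$. With limited data, $\sqrt\gamma$ is replaced by one of the numbers

$$\Delta_m=\sqrt\gamma\,\frac{\rho^m+1}{\rho^m-1},\qquad \Delta_1=\gamma,\quad \Delta_2=\frac{\gamma+1}2,\quad \Delta_3=\frac{\gamma(\gamma+3)}{3\gamma+1},\ \dots,$$

which decrease to $\sqrt\gamma$.

**Corollary 1** (Cost of Certifying Inequity). *Let $m\ge2$ and $\Delta_m<\pi_1/\pi_2<\Delta_{m-1}$. If $n/k^{1-1/m}\to0$, every audit has power at most $\alpha+o(1)$. If $n/k^{1-1/m}\to\infty$, some audit has power tending to one.*

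The proof is in Appendix B.2. As an illustration, take the White and Black treatment rates in Table 1 of Byun et al., whose ratio is $1.576$. The arcsine risks are hypothetical and do not describe that cohort.

| Records | Supremum of $\gamma$ at which inequity can be certified |
|---|---|
| $1\ll n\ll k^{1/2}$ | 1.58 |
| $k^{1/2}\ll n\ll k^{2/3}$ | 2.15 |
| $k^{2/3}\ll n\ll k^{3/4}$ | 2.39 |
| $k^{3/4}\ll n\ll k^{4/5}$ | 2.46 |
| unlimited | 2.48 |

## 6 DISCUSSION

Whether an accurate risk model is needed for a sensitivity audit depends on the covariate distribution. Balanced strata allow root-$n$ inference from logarithmically many records each. Rare strata make the original requirement almost necessary.

Several questions remain open. We do not determine the logarithmic factors in Theorems 1 and 3, or the exact threshold for an unknown design at fixed $\gamma$. Our covariates are discrete, and smoothness across strata would change the answers. Assumption 1 also excludes $\gamma\pi_x>1$, and hence arbitrary confounding. In that case the bounds have a kink, and the problem is of the nonsmooth type studied by Cai and Low (2011) and Lin et al. (2026).

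## A Proofs for Estimation

For a polynomial $q$ of degree at most $N$, write $q(\mu)=\sum_i\beta_i\binom Ni\mu^i(1-\mu)^{N-i}$. Then $U_N(q):=\beta_A$ is the unique unbiased estimator of $q(\mu)$ that is a function of $A\sim\mathrm{Bin}(N,\mu)$.

Every complex number has the form $z=(1+\cos(u+\mathrm is))/2$ with $u$ real and $s\ge0$. In this parametrization,

$$|z|=\frac{\cosh s+\cos u}2,\qquad |1-z|=\frac{\cosh s-\cos u}2,\qquad |\mathcal T_j(z)|\le e^{js}.\tag{5}$$

### A.1 Proof of Lemma 1

**Lemma 2.** *For $1\le j\le N$, we have $|U_N(\mathcal T_j)|\le(N+1)e^{NI(j/N)}$.*

*Proof.* Let $\beta_l$ be the coefficients of $\mathcal T_j$. Fix $i$, and put $r=i/N$, $y=re^{\mathrm i\omega}$ and $y'=1-r$. By homogeneity,

$$\sum_l\beta_l\binom Nly^ly'^{\,N-l}=(y+y')^N\,\mathcal T_j\Big(\frac y{y+y'}\Big).$$

The point $z=y/(y+y')$ satisfies $|z|+|1-z|=1/|y+y'|$. By (5), the right side has modulus at most $\sup_se^{js}\cosh^{-N}s=e^{NI(j/N)}$. The bound extends to $y+y'=0$ by continuity.

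Taking the $i$th Fourier coefficient in $\omega$ gives $|\beta_i|\,P(\mathrm{Bin}(N,r)=i)\le e^{NI(j/N)}$. Since $i$ is the mode, this probability is at least $1/(N+1)$. ∎

*Proof of Lemma 1(a).* Let $s>0$ attain (2), so that $j=\lambda\sinh s\cosh s$. Put $v_*=\lambda\cosh^2s$. Then $j<v_*\le\lambda+j$, and so $N_0=\lfloor v_*\rfloor\ge j$. The estimator

$$\hat{\mathcal T}_j=\frac{\mathbf 1\{N=N_0\}}{P(N=N_0)}\,U_{N_0}(\mathcal T_j)$$

is unbiased. Lemma 2 and the bound $N_0!\le e\sqrt{N_0}(N_0/e)^{N_0}$ give

$$E\hat{\mathcal T}_j^2\le e(N_0+1)^{5/2}e^{G(N_0)},\qquad G(v)=2vI(j/v)+v\log(v/\lambda)-v+\lambda.$$

Since $j/v_*=\tanh s$, we have $v_*I(j/v_*)=js-v_*\log\cosh s$, and hence $G(v_*)=\Lambda_\lambda(j)$. The function $G$ is continuous on $[j,\infty)$, and for $v>j$,

$$G'(v)=\log(v-j)+\log(1+j/v)-\log\lambda,\qquad G'(v_*)=0.$$

For $N_0<v<v_*$, it follows that

$$-G'(v)\le\log\frac{v_*-j}{v-j}\le\log\frac1{v-N_0}.$$

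Integrating gives $G(N_0)\le\Lambda_\lambda(j)+1$. ∎

*Proof of Lemma 1(b).* Keep the same $s$, and let $u$ be uniform on $[0,2\pi]$. Let $\nu_0$ be the law of $(1+\cos u/\cosh s)/2$, and let $Q$ be the law of $(N,A)$ under this prior. Let $\tilde\nu_\pm$ be the law of $(1+\cos u)/2$ after reweighting $u$ by $1\pm t\cos ju$. Set $\nu_\pm=(\nu_0+\tilde\nu_\pm)/2$. Orthogonality gives $\int h\,d(\nu_+-\nu_-)=ta_j/2$.

The likelihood $P_\mu(N,A)$ is a positive multiple of $\mu^A(1-\mu)^{N-A}$. It is therefore entire, even and periodic in $u$, and

$$(P_+-P_-)(N,A)=\frac t{2\pi}\int_0^{2\pi}P_{(1+\cos u)/2}(N,A)\,e^{\mathrm iju}\,du.$$

Shift the contour from $u$ to $u+\mathrm is$ and apply (5). This yields

$$|P_+-P_-|(N,A)\le t\,e^{-js}\cosh^N(s)\,Q(N,A).$$

Since $P_-\ge Q/2$ and $E\cosh^{2N}s=e^{\lambda\sinh^2s}$, the $\chi^2$ divergence is at most $2t^2e^{-2js+\lambda\sinh^2s}$. ∎

### A.2 An Estimator for Well-Sampled Strata

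Let $q_\ell=\sum_{j\le\ell}a_j\mathcal T_j$, so that $\|q_\ell-h\|_\infty\le C\rho^{-\ell}$.

**Lemma 3.** *If $1\le\ell\le N^{1/3}$ and $A\sim\mathrm{Bin}(N,\mu)$, then*

$$E\{U_N(q_\ell)-q_\ell(\mu)-h'(\mu)(A/N-\mu)\}^2\le C(\rho^{-\ell}/N+\ell^2/N^2).$$

*Proof.* In terms of the individual outcomes,

$$U_N(q_\ell)=\sum_{r=0}^\ell\frac{q_\ell^{(r)}(\mu)}{r!}\binom Nr^{-1}\sum_{|K|=r}\prod_{i\in K}(Y_i-\mu).$$

Indeed, the right side is symmetric, and by Taylor's formula its mean is $q_\ell(\mu')$ under every risk $\mu'$. Under $\mu$, its terms are orthogonal.

By (5), the $q_\ell$ are uniformly bounded on a fixed complex neighborhood of $[0,1]$. Cauchy's estimate gives $|q_\ell^{(r)}(\mu)|/r!\le C^r$ for $r\ge1$. Since $\binom Nr\ge(N/\ell)^r$, the terms with $r\ge2$ contribute at most $\sum_{r=2}^\ell(C^2\ell/N)^r=O(\ell^2/N^2)$. For $r=1$, use $|q_\ell'-h'|\le\sum_{j>\ell}2j^2|a_j|\le C\rho^{-\ell/2}$. ∎

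**Lemma 4.** *Fix $0<\tau<\tau_\gamma$, and let constants depend also on $\tau$. Let $N\sim\mathrm{Poi}(\lambda)$ with $\lambda\ge1$, and put $Z=U_N(q_{\lfloor\tau N\rfloor})$. Uniformly in $\mu$,*

$$|EZ-h(\mu)|\le Ce^{-\lambda(1-\rho^{-\tau})},\qquad E\{Z-h(\mu)\}^2\le C/\lambda,$$

*and, as $\lambda\to\infty$,*

$$E\{Z-h(\mu)-h'(\mu)(A-N\mu)/\lambda\}^2=o(1/\lambda).\tag{6}$$

*Proof.* The bias is at most $CE\rho^{-\tau N}$, which gives the first claim.

Condition on a large $N$, and let $\ell=\lfloor N^{1/4}\rfloor$. Since $I$ is convex with $I(0)=0$, Lemma 2 gives

$$|a_jU_N(\mathcal T_j)|\le C(N+1)e^{-j(\log\rho-I(\tau)/\tau)}\qquad(\ell<j\le\tau N).$$

These terms sum to $o(1/N)$, because $I(\tau)<\tau\log\rho$. By Lemma 3, the conditional second moment of $Z-h(\mu)-h'(\mu)(A/N-\mu)$ is therefore $o(1/N)$. For bounded $N$, the statistic $Z$ is bounded.

Now average over $N$, using $E(N+1)^{-1}\le1/\lambda$. Replacing $A/N-\mu$ by $(A-N\mu)/\lambda$ costs at most $CE[\mathbf 1\{N\ge1\}(N-\lambda)^2/(N\lambda^2)]=O(\lambda^{-2})$ in mean square. Both remaining claims follow. ∎

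### A.3 Proof of Theorem 1

**Reduction to the numerator.** Let $R_\Phi$ be the minimax absolute error for $\Phi$. The statistic $\hat\mu=n^{-1}\sum_iY_i$ satisfies $E|\hat\mu-\bar\mu|\le n^{-1/2}$.

Given $\hat\psi\in[0,1]$, we have $|\hat\mu\hat\psi-\Phi|\le\bar\mu|\hat\psi-\psi^u|+|\hat\mu-\bar\mu|$. Conversely, given $\hat\Phi$, choose $\hat\psi\in[0,1]$ so that $\hat\mu\hat\psi$ is the projection of $\hat\Phi$ onto $[0,\hat\mu]$. Then $\bar\mu|\hat\psi-\psi^u|\le|\hat\Phi-\Phi|+2|\hat\mu-\bar\mu|$. Hence $|R-R_\Phi|\le2n^{-1/2}$.

**Lower bound.** Fix $j$ and let $(t_x)$ attain $r_j$. For $x\in S$, draw the risks independently from the priors of Lemma 1(b). Set the other risks to $1/2$.

The two laws of the data have Kullback–Leibler divergence at most $\sum_x2t_x^2e^{-\Lambda_{\lambda_x}(j)}\le2$. The inequality $\int\min(dP,dP')\ge\frac12e^{-\mathrm{KL}(P\|P')}$ (Tsybakov, 2009, Lemma 2.6) shows that their overlap is at least $e^{-2}/2$. The two prior means of $\Phi$ differ by $|a_j|r_j/2$, and each prior standard deviation is at most $\|w_S\|_2$. For every $\hat\Phi$, therefore,

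$$\frac12\sum_\pm E_\pm|\hat\Phi-\Phi|\ge\frac12\sum_\pm E_\pm|\hat\Phi-E_\pm\Phi|-\|w_S\|_2\ge\frac{|a_j|r_j}{8e^2}-\|w_S\|_2.$$

Taking the supremum over $j$ gives the first lower bound.

For the second, compare the constant risks $1/2$ and $1/2+1/(4\sqrt n)$. Their divergence is bounded, and the values of $\psi^u=\gamma\bar\pi/(1+(\gamma-1)\mu)$ differ by at least $c\bar\pi/\sqrt n$.

**Upper bound.** Since $w\ge0$, allowing $t_x\in[-1,1]$ does not change $r_j$. For two convex bodies with a common interior point, the support function of their intersection is the infimal convolution of their support functions (Rockafellar, 1970, Corollary 16.4.1). Hence

$$r_j=\min_{b\in\mathbb R^S}\Big\{\sum_{x\in S}|w_x-b_x|+\Big(\sum_{x\in S}b_x^2e^{\Lambda_{\lambda_x}(j)}\Big)^{1/2}\Big\}.$$

Let $b_j$ be a minimizer. Take $\hat{\mathcal T}_{j,x}$ from Lemma 1(a), and $Z_x$ from Lemma 4 with $\tau=\tau_\gamma/2$. Define

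$$\hat\Phi=a_0\sum_{x\in S}w_x+\sum_{1\le j\le L}a_j\sum_{x\in S}b_{j,x}\hat{\mathcal T}_{j,x}+\sum_{x\notin S}w_xZ_x.$$

The $j$th inner sum estimates $\sum_{x\in S}w_x\mathcal T_j(\mu_x)$. By independence across strata, its absolute bias plus its standard deviation is at most $CL^{5/4}r_j$. These sums contribute at most $CL^{9/4}\Xi$ to the error, and the omitted degrees contribute $C\rho^{-L}$.

The last sum has bias at most $Ce^{-cL}$ and variance at most $C\sum_xp_x^2/\lambda_x=C/n$. Both $\rho^{-L}$ and $e^{-cL}$ are $O(n^{-1/2})$. ∎

### A.4 Proofs of Theorem 2 and Proposition 1

The function $\Lambda=\Lambda_\lambda$ is increasing and convex, with $\Lambda(0)=0$ and $\Lambda(J)=\log k$. Thus

$$e^{\Lambda(j)}\le k^{j/J}\quad(j\le J),\qquad e^{\Lambda(j)}\ge k\quad(j\ge J).\tag{7}$$

Also $J\ge\sqrt{\lambda\log k}$, because $\sinh s\ge s$.

**Part (a).** If $\lambda>L$, then $S$ is empty and $\rho^{-J}\le n^{-1/2}$ for large $k$, so Theorem 1 gives the claim. Suppose $\lambda\le L$. Taking $t_x$ constant in (3) gives the first inequality below, and Cauchy–Schwarz gives the second:

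$$\bar\pi\min\{1,(e^{\Lambda(j)}/k)^{1/2}\}\le r_j\le\min\{1,(e^{\Lambda(j)}/k)^{1/2}\}.$$

The logarithm of $\rho^{-j}k^{(j/J-1)/2}$ is linear in $j$, so (7) implies

$$\bar\pi\rho^{-\lceil J\rceil}\le\Xi\le\max\{k^{-1/2},\rho^{-J}\}.$$

Since $k^{-1/2}\le(\log n)/\sqrt n$, Theorem 1 again gives the claim.

**Part (b).** When $\lambda\sim\kappa\log k$,

$$\frac{J\log\rho}{\log k}\longrightarrow\log\rho\cdot\min_{s>0}\frac{1+\kappa\sinh^2s}{2s}.\tag{8}$$

By the definition of $\kappa^*$, this limit is below $1/2$ if $\kappa<\kappa^*$ and above $1/2$ if $\kappa>\kappa^*$. Part (b) now follows from (a).

**Part (c).** Let $\ell=\lfloor\lambda^{1/4}\rfloor$. In each stratum, put

$$Z=\frac{\mathbf 1\{N\ge\lambda/2\}}{P(N\ge\lambda/2)}U_N(q_\ell)+\sum_{\ell<j\le J}a_j\hat{\mathcal T}_j.$$

Its mean is $q_{\lfloor J\rfloor}(\mu)$, so by (8) its bias is $O(\rho^{-J})=o(n^{-1/2})$.

By (8), $\rho^{-1}k^{1/(2J)}$ converges to a number below one, and $J=O(\lambda)$. By Lemma 1(a) and (7), the $L_2$ norm of the sum in $Z$ is

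$$O\Big(\lambda^{5/4}\sum_{j>\ell}(\rho^{-1}k^{1/(2J)})^j\Big)=o(1/\lambda).$$

Lemma 3, the bound $P(N<\lambda/2)\le e^{-\lambda/8}$, and the last step in the proof of Lemma 4 now show that $Z$ satisfies (6).

The remainders in (6) are independent across strata and have means $o(n^{-1/2})$. Their $w$-weighted sum has variance $\sum_xp_x^2\,o(1/\lambda_x)=o(1/n)$. Therefore

$$\sum_xw_xZ_x-\Phi=\frac1n\sum_i\pi_{X_i}h'(\mu_{X_i})(Y_i-\mu_{X_i})+o_P(n^{-1/2}).\tag{9}$$

Divide $\sum_xw_xZ_x$ by the sample mean of the $Y_i$. Expanding the ratio gives (4). ∎

**Proof of Proposition 1.** Choose $\tau<\tau_\gamma$ with $\kappa(1-\rho^{-\tau})>1/2$. Use the statistics $Z_x$ of Lemma 4, which do not depend on the design. Since $\lambda_x\ge n/k\ge\kappa\log k$, their biases are $o(n^{-1/2})$, and (9) holds again.

Put $\hat\Phi=n^{-1}\sum_iT_i'Z_{X_i'}$. Given the pre-availability data,

$$\hat\Phi-\sum_xw_xZ_x-\frac1n\sum_i\{T_i'h(\mu_{X_i'})-\Phi\}$$

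has mean zero and variance at most $n^{-1}\sum_xp_x\{Z_x-h(\mu_x)\}^2=o_P(1/n)$. Dividing $\hat\Phi$ by the sample mean of the $Y_i$ gives the stated expansion.

Finally, let $\gamma\to\infty$ and put $\sigma=\log\rho\sim2/\sqrt\gamma$. The choice $s=2\sigma$ and the inequality $\sinh s\ge s$ give

$$1/\sinh^2(2\sigma)\le\kappa^*\le1/(4\sigma^2).$$

Since $I(\tau)\sim\tau^2/2$ at zero, $\tau_\gamma\sim2\sigma$. Hence $\kappa^*\sim\kappa^\circ\sim1/(4\sigma^2)\sim\gamma/16$. ∎

### A.5 Proof of Theorem 3

**Upper bound.** Degrees $j>L$ contribute at most $\rho^{-L}$ to $\Xi$, which is negligible. For $j\le L$ and $\lambda\le L$, the maximizer in (2) satisfies

$$e^{2s}\le4\cosh^2s\le4(\lambda+j)/\lambda\le8L/\lambda.$$

Hence $e^{\Lambda_\lambda(j)}\le(8L/\lambda)^j$, and every feasible $t$ in (3) satisfies $\sum_{x\in S}t_x^2\lambda_x^j\le(8L)^j$.

For $j\ge2$ we have $t_x^j\le t_x^2$, so Hölder's inequality gives $\sum_xt_x\lambda_x\le8Lk^{1-1/j}$. For $j=1$, Cauchy–Schwarz gives $\sum_xt_x\lambda_x\le8L\sqrt k$.

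Now $\rho^{-j}k^{-1/j}\le\varepsilon_k$ by the arithmetic–geometric mean inequality, and $k^{-1/2}\le\varepsilon_k$ for large $k$. Since $w_x\le\lambda_x/n$, we obtain $\Xi\le8Lk\varepsilon_k/n+\rho^{-L}$. Theorem 1 gives the upper bound.

**Lower bound.** Let $j=\lceil\sqrt{\log k/\log\rho}\,\rceil$ and $\lambda=k^{-1/j}$. Give $k-1$ strata mass $\lambda/n$ each, give the last stratum the remaining mass, and set $\pi_x=1/\gamma$.

Taking $e^{2s}=(ek)^{1/j}$ in (2) gives $\Lambda_\lambda(j)\ge\log k+1-e/4>\log k$. Thus $t_x=1$ is feasible on the first $k-1$ strata, and

$$\Xi\ge\frac{k-1}{\gamma n}\,\rho^{-j}k^{-1/j}\ge\frac{c\,k\varepsilon_k}n.$$

Moreover, $\|w_S\|_2\le\sqrt k\,L/n$. This is $o(k\varepsilon_k/n)$ if $n\le k^3$, and $O(n^{-1/2})$ otherwise. Theorem 1 therefore gives both $R\ge ck\varepsilon_k/n-Cn^{-1/2}$ and $R\ge cn^{-1/2}$. A convex combination of the two proves the claim. ∎

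### A.6 Risks Bounded Away from Zero and One

In Lemma 1(b), replace $(1+\cos u)/2$ by $(1+\zeta\cos u)/2$ for a fixed $\zeta<1$. The Fourier coefficients of $h$ then have size $c_\zeta\rho_\zeta^{-j}$, where $\rho_\zeta+\rho_\zeta^{-1}=(\rho+\rho^{-1})/\zeta$. In particular, $\rho_\zeta\downarrow\rho$ as $\zeta\uparrow1$.

By convexity, the shifted point $z=(1+\zeta\cos(u+\mathrm is))/2$ satisfies $|z|+|1-z|\le\cosh s$. The same $\chi^2$ bound therefore holds when $\nu_0$ is the law of $|z|/(|z|+|1-z|)$.

The degrees used for Theorems 2(b) and 3 have $\sinh2s=2j/\lambda$ bounded below, so $s\ge s_0$ for some $s_0>0$. Take $\zeta$ close enough to one that $\zeta\cosh s_0>1$. Then $z$ is never $0$ or $1$, and $|z|/(|z|+|1-z|)\to1/2$ uniformly as $s\to\infty$. By compactness, all the priors are supported in a fixed interval $[\eta,1-\eta]$. The lower bounds follow as before, with $\rho_\zeta$ in place of $\rho$. For $\kappa<\kappa^*$, the limit in (8) remains below $1/2$ when $\zeta$ is close to one. ∎

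## B Proofs for Certification

### B.1 Proof of Theorem 4

**Part (a).** Let $\lambda=n/k$. On the event $\{N\le m\}$, the law of one stratum's data depends only on the first $m$ moments of the risk distribution. The laws of the full data under $\nu$ and $\nu_m^u$ are therefore within total variation distance

$$kP(N>m)\le k\lambda^{m+1}\to0.$$

For every risk vector, some admissible mechanism has $\theta=\psi^u$ and the same observable law. A valid $B$ thus satisfies $P(B\ge\psi^u)\ge1-\alpha$. Under $\nu_m^u$, the law of large numbers gives $\psi^u\to\psi^u(\nu_m^u)$ in probability. The claim therefore holds under $\nu_m^u$, and the total variation bound transfers it to $\nu$.

**Part (b).** Since $A_x\sim\mathrm{Poi}(\lambda\mu_x)$, the statistic

$$\hat M_j=\frac1{k\lambda^j}\sum_xA_x(A_x-1)\cdots(A_x-j+1)$$

is unbiased for $k^{-1}\sum_x\mu_x^j$. For $j\le m$, its variance is at most $C_m\delta_k^4$, where $\delta_k=(k\min\{1,\lambda\}^m)^{-1/4}\to0$.

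Let $\mathcal C$ be the set of laws on $[0,1]$ with positive mean whose first $m$ moments lie within $\delta_k$ of the $\hat M_j$. Put $B=\sup_{\nu'\in\mathcal C}\psi^u(\nu')$, with $B=1$ if $\mathcal C$ is empty. By Chebyshev's inequality, $\mathcal C$ contains the empirical law of the risks with probability tending to one, uniformly in $\mu$. Hence $B$ is valid for large $k$.

When the risks are drawn from $\nu$, their empirical moments are within $O_P(k^{-1/2})=o_P(\delta_k)$ of those of $\nu$. With probability tending to one, $\mathcal C$ then contains $\nu_m^u$, and so $B\ge\psi^u(\nu_m^u)$.

For the reverse inequality, let $x_i$ be the free nodes of $\nu_m^u$. Put $\omega(\mu)=\prod_i(\mu-x_i)^2$ for odd $m$, and $\omega(\mu)=(1-\mu)\prod_i(\mu-x_i)^2$ for even $m$. This polynomial has degree $m+1$. It is nonnegative on $[0,1]$ and positive at the pole $z_0=-1/(\gamma-1)$ of $h$. Therefore

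$$q(\mu)=\frac\gamma{\gamma-1}\Big(1-\frac{1-\omega(\mu)/\omega(z_0)}{1+(\gamma-1)\mu}\Big)$$

is a polynomial of degree at most $m$. It satisfies $q\ge h$ on $[0,1]$, with equality at every node of $\nu_m^u$. Uniformly over $\nu'\in\mathcal C$,

$$\int h\,d\nu'\le\int q\,d\nu'=\int q\,d\nu_m^u+o_P(1)=\int h\,d\nu_m^u+o_P(1).$$

The means of these laws converge uniformly to the positive mean of $\nu$. Hence $B\le\psi^u(\nu_m^u)+o_P(1)$.

For lower bounds, the reflection $\mu\mapsto1-\mu$ turns this majorant of $h_\gamma$ into a minorant of $h_{1/\gamma}$ and moves the fixed node to $0$. The rest of the argument is unchanged. ∎

### B.2 Proof of Corollary 1

The arcsine law corresponds to a uniform angle $u$. Put equal mass on the angles

$$u_i=\pi+\frac{(2i-1)\pi}{m+1},\qquad i=1,\dots,m+1,$$

where $\pi$ denotes the circle constant in this display only. The average of $(-1)^j\cos ju_i$ is $(-1)^l$ if $j=l(m+1)$, and zero otherwise. The induced law of $\mu$ therefore matches the first $m$ arcsine moments. It has $(m+1)/2$ interior nodes for odd $m$. For even $m$, it has $m/2$ interior nodes and the node $1$. By uniqueness it is $\nu_m^u$, and its reflection is $\nu_m^l$.

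Summing the series (1) gives

$$\int\frac{d\nu_m^u}{1+(\gamma-1)\mu}=\frac V{\sqrt\gamma},\qquad V=\frac{\rho^{m+1}-1}{\rho^{m+1}+1}.$$

Let $H_m=\int h\,d\nu_m^u$. Using $(\sqrt\gamma-1)\rho=\sqrt\gamma+1$, we find

$$\frac{H_m}{1-H_m}=\sqrt\gamma\,\frac{\sqrt\gamma-V}{\sqrt\gamma\,V-1}=\sqrt\gamma\,\frac{\rho^m+1}{\rho^m-1}=\Delta_m.$$

The lower bound for group 1 at $\nu_m^l$ is $2\pi_1(1-H_m)$, and the upper bound for group 2 at $\nu_m^u$ is $2\pi_2H_m$. The first exceeds the second exactly when $\pi_1/\pi_2>\Delta_m$. If $n/k^{1-1/m}\to\infty$, compare the two bounds of Theorem 4(b), each at level $\alpha/2$. This gives an audit with power tending to one.

Suppose instead that $n/k^{1-1/m}\to0$. Replace the two risk laws by $\nu_{m-1}^l$ and $\nu_{m-1}^u$. As in Theorem 4(a), this changes the law of the data by $o(1)$ in total variation. Since $\pi_1/\pi_2<\Delta_{m-1}$, the new populations satisfy $\psi_1^l<\psi_2^u$ with probability tending to one. They always satisfy $\psi_2^l\le\pi_2<\pi_1\le\psi_1^u$.

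The two identified intervals then intersect, so some admissible mechanism with the same observable law has $\theta_1=\theta_2$. Every audit therefore rejects with probability at most $\alpha+o(1)$. ∎
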